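# Local asymptotic limits of LOCC, separable and PPT measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local asymptotic normality describes what arbitrary measurements can extract from $n$ copies of a state lying at distance of order $1/\sqrt n$ from a fixed state $\rho$. We solve the same problem for measurements that are LOCC, separable or PPT across the copies, for every invertible $\rho$ in every finite dimension. The LOCC limits are a class of controlled diffusions. The separable limits come from experiments with quadratic log-likelihood whose random curvature is a one-copy Fisher information. The PPT limits are the distributions realizable in each member of a family of quantum Gaussian models with a common covariance and different commutation relations. Each description is necessary and sufficient.

As a first consequence we compute the local minimax risk of PPT measurements. For every two-parameter model it equals the Nagaoka bound. As a second, we show that in certifying a mixed qubit, separable tests keep a strict advantage over all LOCC tests as $n\to\infty$.

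## I. Introduction

A physicist who holds $n$ identically prepared systems can measure them jointly, or address them one at a time and keep a classical record. The two options are not equally powerful, even for large $n$ [1,2].

For joint measurements there is a general asymptotic theory. Guţă and Kahn [3] showed that qubit states in a neighborhood of size $1/\sqrt n$ are asymptotically equivalent to displaced thermal states of an oscillator. Extensions to higher dimensions [4,5] and a representation theorem [6] followed. Every local decision problem thereby becomes a problem about one Gaussian model.

This reduction forgets the division into copies, so it does not tell us which measurements on the Gaussian model can be reached under a locality constraint. For separable measurements the attainable Fisher information is understood [1,7], which settles estimation with quadratic loss. But the discrimination example in [3] shows that Fisher information does not determine a statistical experiment. In this paper we find all the limits for the three standard locality classes.

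A measurement $(M_{n,x})_{x\in\mathcal X}$ on $(\mathbb C^d)^{\otimes n}$, with $\mathcal X$ finite, is called

* *LOCC* if it consists of finitely many steps, each applying a finite-outcome instrument to one copy. The choices may depend on earlier results and on classical randomness, and a copy may be revisited any number of times.
* *Separable* (SEP) if each $M_{n,x}$ is a sum of tensor products of $n$ positive matrices.
* *PPT* if each $M_{n,x}$ stays positive when any subset of the copies is transposed.

These classes increase in the order listed.

Fix an invertible density matrix $\rho$. Let $\mathsf T$ be the space of traceless Hermitian matrices and $\mathsf V$ the space of Hermitian $A$ with $\mathrm{Tr}\rho A=0$. They are dual under $\langle u,A\rangle=\mathrm{Tr}(uA)$. We write $A\circ B=(AB+BA)/2$. We give $\mathsf V$ the inner product $C(A,B)=\mathrm{Tr}\rho(A\circ B)$ and $\mathsf T$ the dual norm. The local model is
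$$\rho_n^u=(\rho+u/\sqrt n)^{\otimes n},\qquad u\in\mathsf T .$$
A family $(p_x)$ of functions on $\mathsf T$ is the *limit* of the measurements $M_n$ if $\mathrm{Tr}(\rho_n^uM_{n,x})\to p_x(u)$ uniformly on bounded sets. We need three objects to describe such limits.

*One-copy measurements.* Let $K=\{X\in\mathsf V:\mathbf 1+X\ge0\}$, a compact convex neighborhood of $0$. Let $\mathcal N$ be the set of probability measures on $K$ with mean zero. Each $\nu\in\mathcal N$ defines a measurement $(\mathbf 1+X)\nu(dX)$, whose Fisher information is the quadratic form $J(\nu)=\int X\otimes X\,\nu(dX)$ on $\mathsf T$. These forms make up a compact convex set $\mathcal F$.

*Gradual measurements.* By this we mean a pair of continuous adapted processes $(\nu_t,Z_t)_{0\le t\le1}$ on a filtered probability space with the following properties.

* The measures $\nu_t\in\mathcal N$ start at $\delta_0$ and increase in convex order: $\int f\,d\nu_t$ is nondecreasing for every continuous convex $f$.
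* The map $t\mapsto J(\nu_t)$ is Lipschitz with a non-random constant.
* $Z$ is a $\mathsf V$-valued martingale with $Z_0=0$ and quadratic variation $[Z]_t=J(\nu_t)$.

*Deformed Gaussian models.* For Hermitian $\tau$ with $-\rho\le\tau\le\rho$, consider Weyl operators and Gaussian states with
$$W(A)W(B)=e^{-\frac12\mathrm{Tr}\tau[A,B]}\,W(A+B),\qquad \phi^u_\tau(W(A))=e^{i\langle u,A\rangle-|A|^2/2},\qquad A,B\in\mathsf V. \tag{1.1}$$
Let $\mathcal M_\tau$ be the von Neumann algebra generated by the $W(A)$, as constructed in Section V. The choice $\tau=\rho$ is the usual limit model, and $\tau=0$ is a classical Gaussian shift.

**Theorem I.1.** *Every sequence of measurements with outcomes in $\mathcal X$ has a limit along a subsequence. Let $(p_x)$ be functions on $\mathsf T$ with $\sum_xp_x=1$. For each of the three classes, $(p_x)$ is a limit along a subsequence if and only if it is a limit along a full sequence. This happens exactly under the following conditions.*

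**(a) LOCC.** *There are a gradual measurement and an $\mathcal X$-valued random variable $\xi$ on the same probability space such that*
$$p_x(u)=\mathbb E\Big[1_{\xi=x}\exp\big(\langle u,Z_1\rangle-\tfrac12J(\nu_1)(u,u)\big)\Big].$$

**(b) SEP.** *There are positive measures $\mu_x$ on $\mathsf V\times\mathcal F$ such that*
$$p_x(u)=\int\exp\big(\langle u,Z\rangle-\tfrac12J(u,u)\big)\,\mu_x(dZ,dJ).$$

**(c) PPT.** *For every $\tau$ with $-\rho\le\tau\le\rho$ there is a measurement $(E^\tau_x)$ in $\mathcal M_\tau$ such that $p_x(u)=\phi^u_\tau(E^\tau_x)$.*

Some comments will explain the reach of this result.

i) The convergence is locally uniform, so the theorem applies by restriction to every smooth submodel through $\rho$. It refers to no loss function. The main work is in sufficiency, where the measurements must be exactly normalized and exactly in the required class for each $n$.

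ii) Nagaoka [8] introduced a lower bound for two-parameter estimation with one-copy measurements. Part (c) gives it an exact meaning in every dimension: it is the local minimax risk of PPT measurements.

iii) Separable measurements that are not LOCC were found by Bennett et al. [9]. For the Fisher information the distinction disappears as $n\to\infty$. Parts (a) and (b) show that it persists in testing. For a mixed qubit, the limits of LOCC, separable, PPT and arbitrary measurements form four different sets.

iv) As in [3], the measurements may depend on the center $\rho$. We do not treat singular $\rho$, where different behavior occurs (Section VIII C).

Section II places the theorem among earlier results and Section III gives a heuristic picture. Section IV collects the common tools. Parts (c), (b) and (a) are proved in Sections V, VI and VII. Section VIII contains the applications.

## II. Limit experiments in statistics and under locality constraints

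Classical statistics has several weakenings of local asymptotic normality. An experiment is *locally asymptotically quadratic* if its limiting log-likelihood is $\langle u,Z\rangle-\frac12J(u,u)$ with random $J$ [10]. It is a *Brownian functional* experiment if, in addition, $Z$ is a stochastic integral and $J$ is its quadratic variation [11]. Limits of the second type also arise in adaptive sampling, for which Hirano and Porter [12] prove a representation theorem.

Theorem I.1 matches this hierarchy with that of entanglement theory. Separable measurements give quadratic experiments and LOCC gives Brownian functionals. The convex order in (a) records the fact that a partly measured copy can be measured further but cannot be reset.

PPT measurements usually serve as a relaxation for proving lower bounds, for example in state discrimination [13] and property testing [14]. Hayashi and Ouyang [7], and more recently [15], use partial transposition in estimation theory. There it acts between one copy and an auxiliary register in a conic program, whereas here it acts between copies. The operator interval $-\rho\le\tau\le\rho$ also underlies a variational form of Nagaoka's functional [16]. To our knowledge, the limit experiments of the three classes have not been determined before.

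## III. The two-ball picture of partial transposition

This section is motivation only. In [3], $n$ spins with Bloch vector $\vec r$ are pictured as one large spin. Its transverse fluctuations behave like position and momentum, with a commutator proportional to $|\vec r|$.

Now form two groups of spins, with relative sizes $t$ and $1-t$ and Bloch vectors satisfying $t\vec r_++(1-t)\vec r_-=\vec r$. Transposing the second group reverses its contribution to the commutator, which is then governed by $t\vec r_+-(1-t)\vec r_-$. A PPT effect built from the total spin must be positive for all these commutators at once. They fill the ellipsoid with foci $\pm\vec r$ and major semi-axis $1$, which is the qubit form of $-\rho\le\tau\le\rho$.

Splittings with $\vec r_+\ne\vec r_-$ are exponentially unlikely in the state $\rho^{\otimes n}$. They matter because PPT is a condition on the operator. Positivity of one symbol for several values of Planck's constant was studied by Narcowich [17], and PPT entanglement of collective spins by Tóth et al. [18].

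## IV. General properties of the limits

### A. Compactness

Let $0\le M\le\mathbf 1$, and let $z$ belong to the complexification $\mathsf T_{\mathbb C}$. The inequality $\|\omega\|_1\le\|\rho^{-1/2}\omega\|_2$ gives
$$|\mathrm{Tr}(\rho_n^zM)|\le\big(1+\mathrm{Tr}(z^*\rho^{-1}z)/n\big)^{n/2}\le e^{\mathrm{Tr}(z^*\rho^{-1}z)/2}. \tag{4.1}$$
By Montel's theorem, subsequential limits exist and are entire, and the convergence is locally uniform on $\mathsf T_{\mathbb C}$.

Write $\mathcal L_{\mathsf C}$ for the set of limits of full sequences from the class $\mathsf C$. By (4.1) and a diagonal argument, $\mathcal L_{\mathsf C}$ is compact and closed under pointwise convergence. For each class we shall prove that subsequential limits satisfy the stated condition, and that the condition implies membership in $\mathcal L_{\mathsf C}$.

### B. Likelihoods of product effects

Every nonzero positive matrix is a multiple of some $\mathbf 1+X$ with $X\in K$. Hence every separable measurement can be written
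$$M_{n,x}=\mathbb E\Big[1_{\xi=x}\bigotimes_{i=1}^n(\mathbf 1+X_i)\Big] \tag{4.2}$$
for a random vector $(\xi,X_1,\dots,X_n)\in\mathcal X\times K^n$. Put $Z^{(n)}=n^{-1/2}\sum X_i$ and $J^{(n)}=n^{-1}\sum X_i\otimes X_i$.

**Lemma IV.1.** *The variables $(\xi,Z^{(n)},J^{(n)})$ are tight. If they converge in law to $(\xi,Z,J)$ along a subsequence, then $J\in\mathcal F$ almost surely, and along this subsequence the measurements have the limit $\mathbb E[1_{\xi=x}e^{\langle u,Z\rangle-J(u,u)/2}]$.*

*Proof.* We have $\mathrm{Tr}(\rho^u_nM_{n,x})=\mathbb E[1_{\xi=x}\Lambda_n(u)]$, where
$$\Lambda_n(u)=\prod_i\big(1+\langle u,X_i\rangle/\sqrt n\big)=\exp\big(\langle u,Z^{(n)}\rangle-\tfrac12J^{(n)}(u,u)+O(n^{-1/2})\big).$$
The error bound is non-random because $K$ is bounded. Since $\mathbb E\Lambda_n(u)=1$ and $J^{(n)}$ is bounded, $\sup_n\mathbb Ee^{\langle u,Z^{(n)}\rangle}<\infty$ for every $u$. This gives tightness and uniform integrability. The empirical measure of the $X_i$ has mean $Z^{(n)}/\sqrt n\to0$ in probability, so its limit points lie in $\mathcal N$. Thus $J\in\mathcal F$. ∎

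This proves necessity in part (b).

### C. Band-limited functions

Let $\mathcal B_R$ be the space of bounded continuous functions on $\mathsf T$ with Fourier transform supported in $\{A\in\mathsf V:|A|\le R\}$. Its members are entire. A smooth Fourier multiplier, cut off outside this ball, acts on $\mathcal B_R$ by convolution with an integrable kernel. This gives two standard facts for $f\in\mathcal B_R$.

**(B1)** For complex $z$ with $|z|\le1$ we have $\|f(\cdot+z)-f\|_\infty\le c_R|z|\,\|f\|_\infty$.

**(B2)** If $\gamma$ is a nondegenerate centered Gaussian density, then $f=\gamma*\tilde f$ with $\tilde f\in\mathcal B_R$ and $\|\tilde f\|_\infty\le c_{R,\gamma}\|f\|_\infty$.

We call $f$ *tame* if $f(u)=\int e^{i\langle u,A\rangle}\hat f(dA)$, where $\hat f$ is a multiple of $\delta_0$ plus a finite absolutely continuous measure of compact support. In (B2), $\tilde f$ is real or tame whenever $f$ is.

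Fix a smooth probability density $\eta$ supported in the unit ball of $\mathsf V$, and for $\ell\geq 1$ put
$$\chi_\ell(u)=\Big|\int e^{i\langle u,a\rangle/\ell}\eta(a)\,da\Big|^2 .$$
Then $0\le\chi_\ell\le1$, $\chi_\ell\to1$ pointwise, and $\chi_\ell$ has Lipschitz constant $O(1/\ell)$. If $f\in\mathcal B_R$, then $\chi_\ell f\in\mathcal B_{R+2}$ is integrable and hence tame. Finally, let $k_R$ be the probability density proportional to $\chi_1(Ru/2)$. It belongs to $\mathcal B_R$ and is an approximate identity as $R\to\infty$.

## V. Limits of PPT measurements

### A. Positivity in the deformed models

Given $\tau$, put $\rho_\pm=(\rho\pm\tau)/2\ge0$ and
$$q_\tau(A,B)=\mathrm{Tr}(\rho_+AB)+\mathrm{Tr}(\rho_-BA)=C(A,B)+\tfrac12\mathrm{Tr}\tau[A,B].$$
Take the symmetric Fock space over $\mathsf V_{\mathbb C}$ with the semi-inner product $q_\tau(A^*,B)$, with vacuum $\Omega$. For $A\in\mathsf V$ set $Y(A)=a(A)+a^*(A)$ and $W(A)=e^{iY(A)}$, and let $\mathcal M_\tau$ be the von Neumann algebra generated by the $W(A)$. For $u=\rho\circ L$ with $L\in\mathsf V_{\mathbb C}$, define
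$$\phi_\tau^u(E)=e^{-C(L,L)/4}\big\langle e^{a^*(L^*)/2}\Omega,\;E\,e^{a^*(L)/2}\Omega\big\rangle .$$
This is a normal functional, entire in $u$. It is a state for $u\in\mathsf T$, and (1.1) holds.

Put $z(A)=i(A\rho_++\rho_-A)\in\mathsf T_{\mathbb C}$, so that $\langle z(A),D\rangle=iq_\tau(D,A)$, and put
$$\kappa_v(A,B)=\phi^v_\tau(W(B)^*W(A))=\exp\big(i\langle v,A-B\rangle-\tfrac12|A|^2-\tfrac12|B|^2+q_\tau(B,A)\big).$$
If $E\in\mathcal M_\tau$ and $p(u)=\phi^u_\tau(E)$, then
$$\phi^v_\tau\big(W(B)^*EW(A)\big)=\kappa_v(A,B)\;p\big(v+z(A)+z(B)^*\big). \tag{5.1}$$
For $E=W(D)$ this is a direct computation from (1.1). It extends to $\mathcal M_\tau$ because both sides are normal in $E$.

We call an entire function $p$ *$\tau$-positive* if, for each $v\in\mathsf T$, the right side of (5.1) is a positive semidefinite kernel in $A,B\in\mathsf V$. We call it *admissible* if it is $\tau$-positive for all $-\rho\le\tau\le\rho$. Admissible functions are nonnegative on $\mathsf T$ and form a convex cone invariant under real translations. Part (c) is contained in the next statement.

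**Proposition V.1.** *If $\sum_xp_x=1$, the following are equivalent.*

1. *$(p_x)$ is a subsequential limit of PPT measurements.*
2. *Every $p_x$ is admissible.*
3. *$(p_x)\in\mathcal L_{\rm PPT}$.*
4. *Condition (c) of Theorem I.1 holds.*

The proof uses four lemmas. For $X=(X_1,\dots,X_k)\in\mathsf V^k$, let $Q_\tau(X)$ be the Hermitian matrix $[q_\tau(X_j,X_l)]$.

**Lemma V.2.** *Let $\Sigma$ be real and positive definite, with $\Sigma\ge Q_\tau(X)$ for all $\tau$. Then the density of $N(\langle u,X\rangle,\Sigma)$ at any fixed point is an admissible function of $u$. Moreover, there is a constant $c_R$ such that $f+c_R\|f\|_\infty$ is admissible for every real $f\in\mathcal B_R$.*

*Proof.* Up to a factor of the form $F(A)\overline{F(B)}$, the kernel of the Gaussian is the exponential of
$$q_\tau(B,A)-\sum_{j,l}q_\tau(B,X_j)(\Sigma^{-1})_{jl}\,q_\tau(X_l,A).$$
This is a Schur complement in a Gram matrix whose block $Q_\tau(X)$ has been increased to $\Sigma$. It is therefore positive semidefinite, and so is its entrywise exponential.

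Now take $X$ to be a basis and $\Sigma=2Q_0(X)=Q_\tau(X)+Q_{-\tau}(X)$. We obtain an admissible Gaussian density $\gamma$ on $\mathsf T$. By (B2), $f+c_R\|f\|_\infty$ is the convolution of $\gamma$ with a bounded nonnegative function. ∎

**Lemma V.3.** *Every admissible family with sum $1$ is a pointwise limit of tame admissible families with sum $1$.*

*Proof.* The kernel of $p_x$ has diagonal entries at most $1$. Taking $B=-A$ gives $|p_x(v+2i\rho\circ A)|\le e^{2|A|^2}$, uniformly in $v$. Thus $k_R*p_x$ is admissible, and we may assume $p_x\in\mathcal B_R$.

Fix $x$ and $\tau$, and define
$$\tilde p(u)=\iint\eta(a)\eta(b)\,\kappa_u(a/\ell,b/\ell)\;p_x\big(u+z(a/\ell)+z(b/\ell)^*\big)\,da\,db .$$
Applying (5.1) to $E=W(b)^*W(a)$ gives
$$\kappa_v(A,B)\,\kappa_{v+z(A)+z(B)^*}(a,b)=\theta(a,A)\overline{\theta(b,B)}\,\kappa_v(A+a,B+b),$$
where $\theta$ is the phase in the Weyl relation (1.1). Since $z$ is linear, this identity shows that $\tilde p$ is $\tau$-positive. By (B1), $\tilde p-\chi_\ell p_x$ is an element of $\mathcal B_{R+2}$ of norm $O(1/\ell)$, uniformly in $\tau$.

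Similarly, $F=\iint\eta(a)\eta(b)W((a-b)/\ell)\,da\,db$ is a self-adjoint contraction. Hence $u\mapsto\phi^u_\tau(\mathbf 1-F)$ is $\tau$-positive, and it differs from $1-\chi_\ell$ by an element of $\mathcal B_2$ of norm $O(\ell^{-2})$.

By Lemma V.2 there are $\epsilon_\ell\to0$ such that $\chi_\ell p_x+\epsilon_\ell$ and $1-\chi_\ell+\epsilon_\ell$ are admissible. The required families are
$$\frac{\chi_\ell p_x+(1-\chi_\ell)/|\mathcal X|+2\epsilon_\ell}{1+2|\mathcal X|\epsilon_\ell}.\qquad∎$$

A *$\tau$-Weyl system* is a strongly continuous family of unitaries $\pi(A)$ on a separable Hilbert space satisfying the Weyl relation in (1.1). For tame $p$, put
$$E_\pi(p)=\int e^{|A|^2/2}\,\pi(A)\,\hat p(dA).$$

**Lemma V.4.** *If $p$ is tame and $\tau$-positive, then $E_\pi(p)\ge0$ in every $\tau$-Weyl system.*

*Proof.* We have $\phi^u_\tau(E_W(p))=p(u)$. By (5.1), the operators $E_W(p(\cdot+v))$ are positive on the cyclic subspace of $\Omega$. Decompose this subspace as a direct integral of irreducible systems. In almost every component, these operators are positive for all $v$ in a countable dense set, and then for all $v$ by norm continuity. Fix one such component $\pi_0$.

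By the Stone–von Neumann theorem, every irreducible $\tau$-Weyl system is equivalent to $\pi_v(A)=e^{i\langle v,A\rangle}\pi_0(A)$ for some $v$. The character accounts for the radical of the commutator form. Since $E_{\pi_v}(p)=E_{\pi_0}(p(\cdot+v))\ge0$, the claim holds for irreducible systems, and therefore for all systems. ∎

### B. Construction of the measurements

For real tame $p$ define the Hermitian operator
$$M_n(p)=\int e^{|A|^2/2}\,\big(e^{iA/\sqrt n}\big)^{\otimes n}\,\hat p(dA).$$
Clearly $M_n(1)=\mathbf 1$, and a Taylor expansion gives $\mathrm{Tr}(\rho_n^uM_n(p))\to p(u)$. Let $\Gamma_S$ denote transposition of the copies in $S$. The following estimate is the central step.

**Lemma V.5.** *If $p$ is tame and admissible, there are $\epsilon_n\to0$ with $M_n(p)^{\Gamma_S}\ge-\epsilon_n$ for all $S\subset\{1,\dots,n\}$.*

*Proof.* Suppose instead that, along a subsequence, there are sets $S_n$ and unit vectors $\psi_n$ with $\langle\psi_n,M_n(p)^{\Gamma_{S_n}}\psi_n\rangle\le-\epsilon<0$.

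Let $G$ be the nilpotent group of triples $g=(A,H_+,H_-)$, with $A\in\mathsf V$ and $H_\pm$ Hermitian, under the law
$$gg'=\big(A+A',\;H_++H_+'+\tfrac i2[A,A'],\;H_-+H_-'-\tfrac i2[A,A']\big).$$
Its Haar measure is Lebesgue measure. Define
$$U_n(g)=\bigotimes_{i\notin S_n}e^{iA/\sqrt n+iH_+/n}\otimes\bigotimes_{i\in S_n}\big(e^{iA/\sqrt n+iH_-/n}\big)^{\top}.$$
The Baker–Campbell–Hausdorff formula leaves an error $O(n^{-3/2})$ in each factor. Hence $\|U_n(g)U_n(g')-U_n(gg')\|=O(n^{-1/2})$ on compact sets. This is a variant of the estimate from [19] used in [3].

Let $f$ be a weak* subsequential limit in $L^\infty(G)$ of $f_n(g)=\langle\psi_n,U_n(g)\psi_n\rangle$. The last estimate shows that $f$ is of positive type. Every such function agrees almost everywhere with $\langle\psi,\pi(g)\psi\rangle$, where $\pi$ is a continuous unitary representation with cyclic vector $\psi$ and $\|\psi\|^2=\|f\|_\infty\le1$ [20, Section 3.3]. We allow $\psi=0$, and use the continuous version of $f$.

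In an irreducible component of $\pi$, the central element $(0,H_+,H_-)$ acts as $\exp i\,\mathrm{Tr}(\sigma_+H_++\sigma_-H_-)$ for some Hermitian $\sigma_\pm$. We claim that in almost every component
$$\sigma_++\sigma_-=\rho,\qquad\sigma_\pm\ge0. \tag{5.2}$$
For the equality, put $H_0=H-\mathrm{Tr}(\rho H)\mathbf 1$ and note that
$$f_n(A,H_++H,H_-+H)=e^{i\mathrm{Tr}\rho H}f_n(A+H_0/\sqrt n,H_+,H_-).$$
Translations are continuous in $L^1$, so $f(g\cdot(0,H,H))=e^{i\mathrm{Tr}\rho H}f(g)$. Cyclicity gives $\pi(0,H,H)=e^{i\mathrm{Tr}\rho H}$.

For positivity, let $H\ge0$. The group $t\mapsto U_n(0,tH,0)$ has a nonnegative generator. Suppose $h\in L^1(\mathbb R)$ satisfies $\int h(t)e^{it\lambda}dt=0$ for all $\lambda\ge0$. Then $\int h(t)f_n(g\cdot(0,tH,0))\,dt\to0$ boundedly, for every $g$. Passing to the limit and using cyclicity gives $\int h(t)\pi(0,tH,0)\,dt=0$. So the limit generator is nonnegative, and $\sigma_+\ge0$. The same argument applies to $\sigma_-$, because $H^\top\ge0$.

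By (5.2), in almost every component $A\mapsto\pi(A,0,0)$ is a $\tau$-Weyl system with $\tau=\sigma_+-\sigma_-\in[-\rho,\rho]$. Lemma V.4 gives $E_\pi(p)\ge0$.

The $f_n$ are uniformly Lipschitz in $(H_+,H_-)$, so their restrictions to $H_\pm=0$ also converge weak* to that of $f$. The atom $c=\hat p(\{0\})$ is the limit of $p$ at infinity, so $c\ge0$. Consequently
$$\lim_n\langle\psi_n,M_n(p)^{\Gamma_{S_n}}\psi_n\rangle=c\,(1-\|\psi\|^2)+\langle\psi,E_\pi(p)\psi\rangle\ge0,$$
a contradiction. ∎

*Proof of Proposition V.1.* The implication 3⇒1 is trivial, and 4⇒2 follows from (5.1).

Assume 2, and suppose first that the family is tame. By Lemma V.5, the operators $(M_n(p_x)+\epsilon_n)/(1+|\mathcal X|\epsilon_n)$ form PPT measurements with limit $(p_x)$. By Lemma V.4, $(E_W(p_x))$ is a measurement in $\mathcal M_\tau$. Thus 3 and 4 hold. The general case follows from Lemma V.3, since $\mathcal L_{\rm PPT}$ is closed and the measurements in $\mathcal M_\tau$ form a weak* compact set.

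Finally assume 1, and let $p$ be the limit of PPT effects $M_n$. Fix $\tau$ and $v=\rho\circ L\in\mathsf T$. Put
$$\rho_{\pm,n}=\Big(\mathbf 1+\frac L{2\sqrt n}\Big)\rho_\pm\Big(\mathbf 1+\frac L{2\sqrt n}\Big),\qquad\omega=e^{iA/\sqrt n}\rho_{+,n}e^{-iB/\sqrt n}+e^{-iB/\sqrt n}\rho_{-,n}e^{iA/\sqrt n}.$$
Expanding the tensor power gives
$$\mathrm{Tr}(M_n\omega^{\otimes n})=\sum_S\mathrm{Tr}\big(M_n^{\Gamma_S}\,U_S(A)\,\sigma_S\,U_S(B)^*\big).$$
Here $U_S(A)=((e^{iA/\sqrt n})^{\otimes n})^{\Gamma_S}$, and $\sigma_S\ge0$ has the factor $\rho_{-,n}^\top$ on $S$ and $\rho_{+,n}$ elsewhere. Each term is a positive semidefinite kernel in $(A,B)$. Taylor expansion gives
$$(\mathrm{Tr}\,\omega)^n\to e^{|L|^2/4}\kappa_v(A,B),\qquad\sqrt n\,\Big(\frac{\omega}{\mathrm{Tr}\,\omega}-\rho\Big)\to v+z(A)+z(B)^* .$$
By Section IV A, the kernels converge to a positive multiple of the right side of (5.1). Hence 2 holds. ∎

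## VI. Construction of the separable measurements

Let $(p_x)$ satisfy (b). An error that is small in operator norm need not become separable when a small multiple of the identity is added, so we need a different repair from the one used for PPT. We first regularize the family. We then build exactly normalized operators with signed weights, and finally remove the negative weights.

We regard a positive definite $J$ as a map $\mathsf T\to\mathsf V$. Let $\gamma_J$ be the density on $\mathsf T$ proportional to $e^{-J(u,u)/2}$.

**Lemma VI.1.** *The family $(p_x)$ is a pointwise limit of families with sum $1$ of the form*
$$\sum_{j=1}^{j_0}\gamma_{J_j}*f_{x,j}, \tag{6.1}$$
*where the $J_j\in\mathcal F$ are positive definite, and the $f_{x,j}$ are tame with $\inf f_{x,j}>0$.*

*Proof.* Choose a positive definite $J_*\in\mathcal F$ and an independent variable $Z_*\sim N(0,J_*)$. Replacing $(Z,J)$ by
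$$\big(\sqrt{1-\delta}\,Z+\sqrt\delta\,Z_*,\;(1-\delta)J+\delta J_*\big)$$
replaces $p_x(u)$ by $p_x(\sqrt{1-\delta}\,u)$. We may therefore assume that $J$ lies in the compact set $\mathcal F_\delta=\{J\in\mathcal F:J\ge\delta J_*\}$.

Completing the square gives $p_x(u)=\int\gamma_J(u-y)\,m_x(dy,dJ)$ with $m_x\ge0$. Since $p_x\le1$, the $m_x$-mass of $\{y\in B\}$ is bounded uniformly over unit balls $B$.

Partition $\mathcal F_\delta$ into $j_0$ small cells with representatives $J_j$, where $J_1=J_*$. Let $m_{x,j}$ be the $y$-marginal of $m_x$ restricted to cell $j$, and put
$$f_{x,j}=\chi_\ell\,(k_R*m_{x,j})+\frac{1-\chi_\ell}{j_0|\mathcal X|}.$$
These are nonnegative tame functions in $\mathcal B_{R+2}$. For fixed $R$, take first the cells small and then $\ell$ large. By the uniform mass bound and the Lipschitz bound on $\chi_\ell$, the functions (6.1) become arbitrarily close in supremum norm to
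$$\chi_\ell\,(k_R*p_x)+(1-\chi_\ell)/|\mathcal X| .$$
Their sum is thus $1-h$, where $h\in\mathcal B_{R+2}$ is tame and arbitrarily small. By (B2), $h=\gamma_{J_*}*\tilde h$ with $\tilde h$ small. Add $\tilde h+\|\tilde h\|_\infty$ to one $f_{x,1}$, and add a tiny positive constant to every $f_{x,j}$. The sum is now a constant close to $1$, and we divide by it. Letting $R\to\infty$ finishes the proof. ∎

Since $\mathcal L_{\rm SEP}$ is closed, we may assume that $p_x$ equals (6.1). By Carathéodory's theorem, $J_j=J(\nu_j)$ for finitely supported $\nu_j\in\mathcal N$. Define the real weights
$$F_{x,j}(X_1,\dots,X_n)=\int\prod_{l=1}^n\Big(1+\frac{i\langle J_j^{-1}A,X_l\rangle}{\sqrt n}\Big)\,e^{-\langle J_j^{-1}A,A\rangle/2}\,\hat f_{x,j}(dA).$$
Such products are familiar from martingale central limit theory [21]. We have the exact identity
$$\int(\mathbf 1+X)\Big(1+\frac{i\langle J_j^{-1}A,X\rangle}{\sqrt n}\Big)\nu_j(dX)=\mathbf 1+\frac{iA}{\sqrt n},$$
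and therefore
$$N_{n,x}:=\sum_j\int F_{x,j}\bigotimes_l(\mathbf 1+X_l)\,d\nu_j^{\otimes n}=\int\Big(\mathbf 1+\frac{iA}{\sqrt n}\Big)^{\otimes n}\hat p_x(dA).$$
It follows that $\sum_xN_{n,x}=\mathbf 1$, and that
$$\mathrm{Tr}(\rho^u_nN_{n,x})=\int(1+i\langle u,A\rangle/n)^n\,\hat p_x(dA)\to p_x(u).$$

Put $s_l=\langle J_j^{-1}A,X_l\rangle$. The product in $F_{x,j}$ equals
$$\exp\Big(\frac i{\sqrt n}\sum s_l+\frac1{2n}\sum s_l^2+O(n^{-1/2})\Big).$$
Hence $|F_{x,j}|\le b$ for a constant $b$ independent of $n$. If the empirical distribution of the $X_l$ is within $\zeta$ of $\nu_j$, then
$$F_{x,j}=f_{x,j}(J_j^{-1}Z^{(n)})+O(\zeta)+O(n^{-1/2}).$$
Fix $\zeta>0$ so small that this is positive for all large $n$. Let $B_{n,j}$ be the effect of the following event: we measure $\nu_j$ on $n$ copies and the empirical distribution is at distance at least $\zeta$ from $\nu_j$. We have shown that
$$N_{n,x}+b\sum_jB_{n,j}\quad\text{is separable for large }n. \tag{6.2}$$

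It remains to absorb the operators $B_{n,j}$. Fix $\delta\in(0,1)$, and put $m=\lfloor\delta n\rfloor$ and $n'=n-m$. Let $\nu_*$ be the average of the $\nu_j$, with finite support $\mathcal A$. Let $\Theta_m$ be the effect of measuring $\nu_*$ on $m$ copies and finding an empirical distribution within $m^{-1/4}$ of $\nu_*$. We write $\mathrm{Sym}$ for the average over permutations of the copies.

**Lemma VI.2.** *There are $\epsilon_n\to0$ such that $\epsilon_n\mathbf 1-\mathrm{Sym}(\Theta_m\otimes B_{n',j})$ is separable.*

*Proof.* For an empirical distribution (type) $t$ of length $n$ on $\mathcal A$, let $\Pi_t=\mathrm{Sym}\bigotimes_l(\mathbf 1+X_l)$, where $(X_l)$ is any sequence of type $t$. Put $\bar\nu=\delta\nu_*+(1-\delta)\nu_j\in\mathcal N$, and let $D$ denote relative entropy. Since $\bar\nu$ defines a measurement, the standard bounds on the probability of a type [22] give
$$\mathbf 1=\sum_ta_t\Pi_t,\qquad a_t\ge(n+1)^{-|\mathcal A|}e^{-nD(t\|\bar\nu)}.$$

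We also have $\mathrm{Sym}(\Theta_m\otimes B_{n',j})=\sum_tb_t\Pi_t$. Each $b_t$ is a sum of polynomially many terms, each at most $e^{-n'D(q\|\nu_j)}$. Here $q$ is a type of length $n'$ satisfying
$$q\ll\nu_j,\qquad\|q-\nu_j\|\ge\zeta,\qquad t=\delta\nu_*+(1-\delta)q+O(n^{-1/4}).$$
The log-sum inequality gives
$$D\big(\delta\nu_*+(1-\delta)q\,\|\,\bar\nu\big)\le(1-\delta)D(q\|\nu_j).$$
Since $\nu_*$ is positive on $\mathcal A$, equality forces $q=\nu_j$. By compactness the gap is bounded below on our set of $q$. The function $D(\cdot\|\bar\nu)$ is uniformly continuous, so $\max_tb_t/a_t$ tends to zero exponentially. Each $\Pi_t$ is separable, and the lemma follows. ∎

Put $\epsilon_n'=bj_0\epsilon_n$ and define
$$M_{n,x}=\frac{\mathrm{Sym}\big(\Theta_m\otimes N_{n',x}+|\mathcal X|^{-1}(\mathbf 1-\Theta_m)\otimes\mathbf 1\big)+\epsilon_n'\mathbf 1}{1+|\mathcal X|\epsilon'_n}.$$
These operators sum to $\mathbf 1$. They are separable by (6.2), Lemma VI.2 and the separability of $\Theta_m$ and $\mathbf 1-\Theta_m$. In the state $\rho_n^u$, the event $\Theta_m$ has probability tending to $1$ by Chebyshev's inequality. The limit is therefore $p_x(\sqrt{1-\delta}\,u)$. Letting $\delta\to0$ proves part (b). ∎

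## VII. Limits of LOCC measurements

### A. From protocols to gradual measurements

Refine the instruments of a protocol so that each result has one Kraus operator, and run it on $\rho^{\otimes n}$. After any step the accumulated effect is proportional to $\bigotimes_i(\mathbf 1+X_i)$ with $X_i\in K$. Only one $X_i$ changes in a step. Completeness of the instrument says precisely that this change has conditional mean zero. Thus the $X_i$ are martingales, and their final values give a representation (4.2).

Generate the result of each step from the endpoint of an independent Brownian motion, and interpolate by conditional expectations. The $X_i$ become continuous $K$-valued martingales with zero mutual covariations. Let $Z^n=n^{-1/2}\sum X_i$, and let $\nu^n$ be the empirical measure of the $X_i$.

Use $\mathrm{tr}[Z^n]=n^{-1}\sum_i\mathrm{tr}[X_i]$ as the time parameter, and keep all processes constant after its final value $t_n$. The $X_i$ are constant wherever this clock is constant, so they remain continuous martingales.

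For $f\in C^2(\mathsf V)$, Itô's formula gives
$$\int f\,d\nu^n_t=f(0)+\frac1n\sum_i\int_0^t\nabla f(X_i)\,dX_i+\frac1{2n}\sum_i\int_0^t\mathrm{tr}\big(\nabla^2f(X_i)\,d[X_i]\big). \tag{7.1}$$
Put $r_K=\max_K|X|$. The martingale term has variance at most $r_K^2\max_K|\nabla f|^2/n$, so it vanishes uniformly in $t$, in probability. The last term is Lipschitz in $t$, uniformly in $n$. It is nondecreasing for convex $f$ and zero for linear $f$. For $f=\langle u,\cdot\rangle^2$ it equals $[Z^n]_t(u,u)$.

Taking $f=|\cdot|^2$ shows that $t_n\le r_K^2+1$ with probability tending to $1$. On the interval $[0,r_K^2+1]$ the processes $\nu^n$ are tight by (7.1). The processes $Z^n$ are tight, with bounded moments of every order, by the Burkholder–Davis–Gundy inequality and Kolmogorov's criterion.

Take a subsequential limit $(\nu,Z,\xi)$ in law, where $\xi$ is the outcome. By (7.1), $\nu_t$ lies in $\mathcal N$ and increases in convex order, and $J(\nu_t)$ is Lipschitz. The moment bounds imply that $Z_t$ and $Z_t\otimes Z_t-J(\nu_t)$ are martingales in the filtration generated by $(\nu,Z)$. After rescaling time, this is a gradual measurement. Lemma IV.1 now gives the formula in (a).

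### B. Construction of the protocols

Conversely, let $(\nu,Z,\xi)$ be as in (a). Write $J(\nu_t)=\int_0^ta_s\,ds$ with $a$ bounded and progressively measurable, and set $a_s=0$ for $s>1$. By the representation theorem for continuous martingales [23, Theorem 3.4.2], an extension of the filtered space carries a Brownian motion $B$ with $Z_t=\int_0^ta_s^{1/2}dB_s$.

Fix an integer $m$. For $r=1,\dots,m$ put
$$\nu^r=\nu_{r/m},\qquad\Delta_r=J(\nu^r)-J(\nu^{r-1}),\qquad G_r=(m\Delta_r)^{1/2}\big(B_{(r+1)/m}-B_{r/m}\big),$$
with $\nu^0=\delta_0$. Consider the sequence
$$\nu^1,G_1,\nu^2,G_2,\dots,\nu^m,G_m,\xi. \tag{7.2}$$
Because the Brownian increments are delayed by one step, $G_r$ has law $N(0,\Delta_r)$ given its predecessors. Lebesgue differentiation and the Itô isometry give $\sum_rG_r\to Z_1$ in $L^2$ as $m\to\infty$.

Strassen's theorem [24] states that two measures on $K$ in convex order are joined by a martingale transition kernel. The sets of such couplings are compact and have closed graph, so the kernels can be selected measurably. Given $\nu^1,\dots,\nu^r$, they define a Markov martingale $Y_1,\dots,Y_r$ with these marginals.

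Partition $K$ into finitely many cells of diameter at most $\epsilon$. For a word $w$ of $r$ cells, let $P(w)$ be the probability that $Y_1,\dots,Y_r$ visit these cells in order. Let $X_w\in K$ be the conditional mean of $Y_r$ on this event, with $X_\emptyset=0$. Then
$$X_w=\sum_cP(c|w)X_{wc},\qquad\sum_{|w|=r}P(w)\,X_w\otimes X_w=J(\nu^r)+O(\epsilon). \tag{7.3}$$

The protocol has $m$ stages, and each copy carries a classical word, initially empty. Stage $r$ runs as follows.

1. Draw $\nu^r$ from its conditional law given the earlier terms of (7.2).
2. To each copy with word $w$, apply the Kraus operators
$$P(c|w)^{1/2}(\mathbf 1+X_{wc})^{1/2}(\mathbf 1+X_w)^{-1/2},$$
and append the result $c$ to its word. The inverse is taken on the support. By (7.3) these operators form an instrument on that support, which contains the current state. The accumulated effect becomes proportional to $\mathbf 1+X_{wc}$.
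3. Let $I_r$ be the resulting increment of $n^{-1/2}\sum_iX_{w_i}$, where $w_i$ is the word of copy $i$. Compute its conditional law given the past, assuming $u=0$. Couple this law with $N(0,\Delta_r)$, optimally for the Wasserstein distance $W_1$, and draw $G_r$ from the coupling given the observed $I_r$.

At the end, draw $\xi$ from its conditional law in (7.2). This is an LOCC measurement, and for $u=0$ the generated sequence has exactly the law of (7.2).

For $u=0$, the words are extended independently given the past, with probabilities $P(c|w)$. By induction the frequency of each word $w$ is $P(w)+o_P(1)$. Conditionally on the past, $I_r$ is therefore a sum of independent centered terms of size $O(n^{-1/2})$. By (7.3) its covariance is $\Delta_r+O(\epsilon)+o_P(1)$. The Lindeberg theorem gives
$$\limsup_n\mathbb E|I_r-G_r|=O(\sqrt\epsilon).$$
Also $Z^{(n)}=\sum_rI_r$ and $J^{(n)}=J(\nu^m)+O(\epsilon)+o_P(1)$.

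Let first $n\to\infty$, then $\epsilon\to0$, then $m\to\infty$, and choose a diagonal sequence of protocols. Along it $(\xi,Z^{(n)},J^{(n)})$ converges in law to $(\xi,Z_1,J(\nu_1))$. Lemma IV.1 completes the proof of (a), and of Theorem I.1. ∎

## VIII. Applications

### A. The Nagaoka bound is the local minimax risk of PPT measurements

Let $\rho(\theta)$, $\theta\in\mathbb R^k$, be a $C^1$ model with $\rho(0)=\rho$ and linearly independent derivatives $\dot\rho_j$ at $0$. Define
$$R_{\rm PPT}=\lim_{a\to\infty}\lim_{n\to\infty}\ \inf\ \sup_{\|h\|\le a}\mathbb E\|\hat h-h\|^2 ,$$
where the infimum is over PPT measurements on $\rho(h/\sqrt n)^{\otimes n}$ with finitely many outcomes $\hat h\in\mathbb R^k$. The limit in $n$ may be read as either a lower or an upper limit. A positive weight matrix can be absorbed in a linear change of parameter. Call $X\in\mathsf V^k$ *unbiased* if $\langle\dot\rho_j,X_l\rangle=\delta_{jl}$.

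**Theorem VIII.1.** *With $\Sigma$ ranging over real symmetric matrices,*
$$R_{\rm PPT}=\inf\big\{\mathrm{tr}\,\Sigma:\ X\text{ unbiased},\ \ \Sigma\ge Q_\tau(X)\text{ for all }-\rho\le\tau\le\rho\big\}. \tag{8.1}$$
*For $k=2$ this is the Nagaoka bound*
$$R_{\rm PPT}=\min_{X\ \rm unbiased}\Big\{\mathrm{Tr}\rho(X_1^2+X_2^2)+\big\|\rho^{1/2}[X_1,X_2]\rho^{1/2}\big\|_1\Big\}.$$

Keeping only $\tau=\rho$ in (8.1) gives the Holevo bound [25]. Keeping only $\tau=0$ gives the Helstrom bound.

*Proof.* Let $(X,\Sigma)$ be feasible. Project a variable with law $N(\langle u,X\rangle,\Sigma)$ onto the ball of radius $a$ and round it to a fine grid. The resulting distribution is admissible by Lemma V.2, so it is a PPT limit. For $u=\sum h_j\dot\rho_j$ the Gaussian has mean $h$, and the projection does not increase the loss. Hence $R_{\rm PPT}\le\mathrm{tr}\,\Sigma$.

For the lower bound, fix $a$. Project and round the given estimators in the same way, at an arbitrarily small cost, and pass to a limit $(p_x)$ with values $\hat h_x$. Let $m(v)$ and $\Sigma(v)$ be the mean and covariance of the limit estimator at $v\in\mathsf T$. Let $X_l(v)\in\mathsf V$ be the gradient of $m_l$ at $v$. None of these quantities depends on $\tau$.

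Take $E^\tau_x$ from Theorem I.1(c), and put
$$T_l=\sum_x(\hat h_{x,l}-m_l(v))E_x^\tau,\qquad Y_v(A)=Y(A)-\langle v,A\rangle .$$
The operator Schwarz inequality gives $\Sigma(v)\ge[\phi^v_\tau(T_jT_l)]$. Differentiating (5.1) gives
$$\phi_\tau^v(T_jY_v(A))=q_\tau(X_j(v),A),\qquad\phi^v_\tau(Y_v(A)Y_v(B))=q_\tau(A,B).$$
Positivity of the Gram matrix of the operators $T_j-Y_v(X_j(v))$ now yields $\Sigma(v)\ge Q_\tau(X(v))$.

Average over $v=\sum h_j\dot\rho_j$ with the density $\varpi_a(h)=a^{-k}\varpi(h/a)$, where $\varpi$ is smooth, supported in the unit ball, and has finite Fisher information. By convexity the averages satisfy $\bar\Sigma\ge Q_\tau(\bar X)$ for all $\tau$, and $\mathrm{tr}\,\bar\Sigma$ is at most the maximal risk. We may assume that this risk stays bounded as $a\to\infty$. Integration by parts and the Cauchy–Schwarz inequality give
$$\langle\dot\rho_j,\bar X_l\rangle=\delta_{jl}-\int(m_l-h_l)\,\partial_j\varpi_a\,dh=\delta_{jl}+O(1/a).$$
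A linear transformation $\mathbf 1+O(1/a)$ therefore makes $(\bar X,\bar\Sigma)$ feasible. This proves (8.1).

For $k=2$, the matrix $Q_\tau(X)-Q_0(X)$ has zero diagonal and off-diagonal entries $\pm it$. As $\tau$ varies, $t$ fills the interval $|t|\le t_0=\frac12\|\rho^{1/2}[X_1,X_2]\rho^{1/2}\|_1$. A real symmetric matrix dominates all of these exactly when it is positive semidefinite with determinant at least $t_0^2$. Its least possible trace is $2t_0$. ∎

**Corollary VIII.2.** *For the full model of $d\times d$ density matrices, with the quantum Fisher metric as loss, $R_{\rm PPT}=2(d^2-1)$ at every invertible state.*

*Proof.* Here $X$ is an orthonormal basis of $\mathsf V$, and we minimize the trace of a real symmetric form $\Sigma$ that dominates all $q_\tau$. The choice $\Sigma=2C=q_\tau+q_{-\tau}$ gives the upper bound.

Diagonalize $\rho$, with eigenvalues $\lambda_j$. For $j<l$, let $A_1,A_2,A_3$ be the unit vectors of $\mathsf V$ proportional to
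$$|j\rangle\langle l|+|l\rangle\langle j|,\qquad i|l\rangle\langle j|-i|j\rangle\langle l|,\qquad|j\rangle\langle j|/\lambda_j-|l\rangle\langle l|/\lambda_l .$$
Direct computation gives $\|\rho^{1/2}[A_a,A_b]\rho^{1/2}\|_1=2$ for $a\neq b$. Writing $n_a=\Sigma(A_a,A_a)$, the two-parameter calculation above shows that $n_a+n_b\ge4$.

For diagonal $B\in\mathsf V$ we have $|B|^2=\sum_{j<l}\lambda_j\lambda_l(B_{jj}-B_{ll})^2$. With $s=\lambda_j+\lambda_l\le1$, it follows that $\mathrm{tr}\,\Sigma=\sum_{j<l}(n_1+n_2+sn_3)$. Each term satisfies
$$n_1+n_2+sn_3=(1-\tfrac s2)(n_1+n_2)+\tfrac s2(n_1+n_3)+\tfrac s2(n_2+n_3)\ge4+2s .$$
Summing gives $2d(d-1)+2(d-1)=2(d^2-1)$. ∎

For a qubit with Bloch radius $r<1$, the known constants are $9$ for separable measurements [1,2] and $3+2r$ for arbitrary ones [26]. The PPT constant $6$ lies strictly between them.

### B. Separable tests outperform LOCC in certifying a qubit

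Let $\rho=\frac12(\mathbf 1+r\sigma_z)$ with $0\le r<1$, and restrict to $u=\frac12(u_1\sigma_x+u_2\sigma_y)$, identified with a point of $\mathbb R^2$. For $r>0$ this is the rotation model of [3], to first order and up to a linear change of parameter.

We test $u=0$ against $|u|=s$, the direction being unknown. The optimal asymptotic error of the second kind at level $\alpha$ is
$$\beta_{\mathsf C}(\alpha,s)=\min\Big\{\max_{|u|=s}p(u):\ (p,1-p)\in\mathcal L_{\mathsf C},\ p(0)=1-\alpha\Big\}.$$

**Theorem VIII.3.** *For each $\alpha\in(0,1)$ there is $c_\alpha>0$ such that*
$$\beta_{\rm LOCC}(\alpha,s)\ge\beta_{\rm SEP}(\alpha,s)+c_\alpha s^2$$
*for all sufficiently small $s$. If $1/2\le\alpha<1$, then for every $s>0$*
$$\beta_{\rm SEP}(\alpha,s)=(1-\alpha)e^{-s^2/4}<\beta_{\rm LOCC}(\alpha,s).$$

*Proof.* We keep only the planar components of $Z$ and $J$. An element of $K$ has the form $\vec x\cdot\vec\sigma-rx_3\mathbf 1$ with $|\vec x|\le1-rx_3$. Squaring and averaging gives $\mathrm{tr}J\le1$ on $\mathcal F$. Measuring the spin along a planar unit vector $e$ gives $J=ee^\top$, and mixing such measurements gives $J=\mathbf 1/2$.

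Put $a=1-\alpha$. Let $S$ be a standard normal variable with density $\varphi$, and define
$$m(a)=\max_{c\ge0}\big\{ac-\mathbb E(c-S^2)_+\big\}>0 .$$

*The LOCC bound.* Continue the planar martingale from part (a) by an independent Brownian motion until $\mathrm{tr}[Z]=1$. This does not change $p$. Change time so that $\mathrm{tr}[Z]_t=t$. Then $|Z_t|^2$ has drift $1$ and quadratic variation rate at most $4|Z_t|^2$. The function
$$h(t,y)=\mathbb E\big(c-(\sqrt y+\sqrt{1-t}\,S)^2\big)_+$$
solves $h_t+h_y+2yh_{yy}=0$ for $t<1$.

It is also convex in $y$. Indeed, the squared variable has the law of $(1-t)\chi^2_{1+2N}$, where $N$ is Poisson with mean $y/(2-2t)$. The expectation of a convex function of $\chi^2_{1+2N}$ is a convex sequence in $N$, because the added terms are i.i.d. and nonnegative. Poisson averaging preserves convexity.

Hence $h(t,|Z_t|^2)$ is a bounded supermartingale, and $\mathbb E(c-|Z|^2)_+\le\mathbb E(c-S^2)_+$ for the final value $Z$. If the acceptance event $\mathrm{acc}$ has probability $a$, then $\mathbb E[1_{\rm acc}|Z|^2]\ge ac-\mathbb E(c-|Z|^2)_+$ for every $c$. Therefore
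$$\mathbb E[1_{\rm acc}|Z|^2]\ge m(a). \tag{8.2}$$

*A separable experiment.* We use the vacuum pattern function of homodyne tomography [27], rescaled as
$$g(t)=\int_0^\infty2ke^{-k^2/2}\cos(kt)\,dk\le2 .$$
For $e$ uniform on the circle, a Gaussian integral in polar coordinates gives
$$\mathbb E\,g(S+e\cdot u)=\frac1\pi\int_{\mathbb R^2}e^{-|k|^2+ik\cdot u}\,dk=e^{-|u|^2/4}. \tag{8.3}$$
Give mass $1/2$ to the point $(Z,J)=(0,\mathbf 1/2)$. Spread the remaining mass over $(Z,J)=(te,ee^\top)$, with $e$ uniform and with density $(1-g(t)/2)\varphi(t)$ in $t$. By (8.3) the likelihood has expectation $1$ for every $u$. By part (b), every randomized test based on $(Z,J)$ is a separable limit.

If $a\le1/2$, accept on the atom with probability $2a$ and reject otherwise. Then $\mathbb E[1_{\rm acc}|Z|^2]=0<m(a)$.

If $a>1/2$, accept when $|Z|^2\le c$, with $c>0$ chosen to give probability $a$. The value and the Laplacian of (8.3) at $0$ give $\mathbb Eg(S)=1$ and $\mathbb E[S^2g(S)]=0$. Hence
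$$\mathbb E(c-|Z|^2)_+-\mathbb E(c-S^2)_+=-\tfrac12\,\mathbb E\big[S^2g(S)\,(1-c/S^2)_+\big]. \tag{8.4}$$
Now $g=2D'$, where $D(t)=\int_0^\infty e^{-k^2/2}\sin(kt)\,dk$ solves $D'=1-tD$. At a positive zero of $D'$ we have $D''=-1/t<0$. Together with $g(0)=2$ and $\mathbb E[S^2g(S)]=0$, this shows that $g$ changes sign exactly once on $(0,\infty)$, from plus to minus. The factor $(1-c/t^2)_+$ is nondecreasing and nonconstant in $|t|$, so (8.4) is strictly positive. Again
$$\mathbb E[1_{\rm acc}|Z|^2]=ac-\mathbb E(c-|Z|^2)_+<m(a).$$

*Comparison.* When $\mathrm{tr}J=1$, the average of $p$ over the circle $|u|=s$ is
$$a+\tfrac14s^2\big(\mathbb E[1_{\rm acc}|Z|^2]-a\big)+O(s^4),$$
with a remainder that is uniform by (4.1). Our separable tests are rotation invariant, so (8.2) proves the first assertion.

By Jensen's inequality, the circle average of $e^{u\cdot Z-J(u,u)/2}$ is at least $e^{-s^2/4}$, with strict inequality when $Z\ne0$. Thus $\beta_{\rm SEP}\ge ae^{-s^2/4}$, and for $a\le1/2$ the test that accepts on the atom attains this value. By (8.2), no LOCC limit attains it. Compactness of $\mathcal L_{\rm LOCC}$ gives the second assertion. ∎

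### C. Discrimination of states

Guţă and Kahn [3] compare the optimal discrimination of two nearby states with the discrimination obtained from a position measurement in the limit model. They associate the latter with non-collective measurements. For invertible states this association is exact, even for PPT measurements.

**Corollary VIII.4.** *For each of the three classes, the optimal worst-case error in discriminating $\rho_n^{u}$ from $\rho_n^{-u}$ converges to $\Phi(-|u|)$, where $\Phi$ is the standard normal distribution function.*

*Proof.* Take $\tau=0$ in Theorem I.1(c). Every PPT limit is then a randomized test between two classical Gaussians with unit covariance whose means are $2|u|$ apart. This gives the lower bound. To attain it, write $u=\rho\circ L$, measure $L$ on every copy, and use the sign of the sum of the results. ∎

Invertibility is essential here. For two pure states, adaptive one-copy measurements attain the Helstrom error for every $n$ [28], and its limit is strictly smaller than the error of the position measurement.
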